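# Generic Rigidity of $r$-Robust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus relies on the $r$-robustness of a network, while formation control and localization rely on its generic rigidity. Passing through vertex connectivity shows that an $r$-robust graph is rigid in $\mathbb R^d$ once $r\ge d(d+1)$. This paper shows that robustness itself gives much more, in three ways. (a) A graph on $n\ge5$ nodes with the maximum robustness $\gamma=\lceil n/2\rceil$ is rigid in dimension $\gamma$ if $n$ is odd and in dimension $\gamma-1$ if $n$ is even. Both values are best possible. (b) Every $3$-robust graph is globally rigid in the plane, whereas a $2$-robust graph need not even be rigid there. (c) Every $16d$-robust graph with at least $\binom{d+2}{2}$ nodes is rigid in $\mathbb R^d$. The linear order is optimal, and the bound on the number of nodes is exact for $d\ge 93$.

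**Index Terms.** Resilient consensus, graph robustness, rigidity, network localization

## I. Introduction

Teams of robots and sensors often use one network for two tasks. The first is to reach agreement when some agents misbehave. The W-MSR algorithm achieves this against $F$-local Byzantine agents if the graph is $(2F+1)$-robust [1]. The second is to maintain or recover the team's shape from distances measured along the links. Maintaining the shape calls for a rigid graph, and recovering it uniquely calls for a globally rigid one [2].

Lee and Panagou [3], [4] determined the fewest edges with which $n$ nodes can attain the maximum robustness $\gamma=\lceil n/2\rceil$. The extremal graphs are called $\gamma$-Minimal Edge Robust Graphs ($\gamma$-MERGs). For odd $n$, their edge count can be rewritten as
$$\frac{3\gamma(\gamma-1)}2=\gamma n-\binom{\gamma+1}2. \tag{1}$$
The right side is the number of edges of a minimally rigid graph in $\mathbb R^\gamma$. This coincidence suggests a question: *In how many dimensions must an $r$-robust graph be rigid?*

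An indirect answer is available because $r$-robust graphs are $r$-connected [1]. Every $6$-connected graph is rigid [5] and globally rigid [6] in the plane. Villányi [7] proved the same for $d(d+1)$-connected graphs in $\mathbb R^d$. However, these connectivity bounds are tight, so this route cannot give more.

Conditions that scale linearly in $d$ are known for graphs of minimum degree above $n/2$ [8], for random graphs [9], and for expanders and pseudorandom graphs [10]. General robust graphs fall outside these classes. Attaching a new node to any $r$ existing nodes preserves $r$-robustness [1], so a robust graph can be a long sparse chain with poor expansion. We are not aware of earlier work that derives rigidity from robustness directly.

*Contributions.*

1. For every $n\ge5$, we find the largest dimension in which all maximally robust graphs on $n$ nodes are rigid (Theorem 1).
2. We prove that $3$-robustness implies global rigidity in the plane, and that $3$ cannot be lowered (Theorem 2). Thus the standard condition for tolerating one Byzantine neighbor also makes a generic planar network localizable up to congruence.
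3. We prove that a $16d$-robust graph is rigid in $\mathbb R^d$ unless it has fewer than $\binom{d+2}2$ nodes and is nearly bipartite (Theorem 3). The main tool is an inequality that compares stresses in consecutive dimensions.

Section II gives the background and states the problems. Section III treats maximum robustness, and Section IV treats the plane. Section V develops the stress bounds, which Section VI applies in arbitrary dimension. Section VII compares the results with earlier conditions, and Section VIII concludes.

## II. Background and Problem Statement

### A. Notation

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, with $n=|\mathcal V|\ge2$ and $\gamma=\lceil n/2\rceil$. The set $\mathcal N[v]$ consists of $v$ and its neighbors. Given an ordering of $\mathcal V$, the set $\mathcal N^-[v]$ consists of $v$ and its earlier neighbors. The complete bipartite graph with sides of sizes $a$ and $b$ is $K_{a,b}$.

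### B. Robustness

**Definition 1** ($r$-robust [1]). A nonempty set $S\subseteq\mathcal V$ is *$r$-reachable* if one of its nodes has at least $r$ neighbors outside $S$. A graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.

An $r$-robust graph is $r$-connected and has minimum degree at least $r$ [1]. Adding edges preserves $r$-robustness.

**Definition 2** ($r$-peelable). A set $S$ is *$r$-peelable* if it has an ordering $s_1,s_2,\dots$ in which each $s_i$ has at least $r$ neighbors in $(\mathcal V\setminus S)\cup\{s_1,\dots,s_{i-1}\}$.

A nonempty set that is not $r$-reachable is not $r$-peelable.

**Lemma 1.** *In an $r$-robust graph, at least one of any two disjoint sets is $r$-peelable.*

*Proof.* Build the ordering of each set greedily. The process gets stuck only at a nonempty remainder that is not $r$-reachable. This cannot happen in both sets. ∎

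**Lemma 2.** *If $a\ge r$ and $b\ge2r-1$, then $K_{a,b}$ is $r$-robust.*

*Proof.* A nonempty set that is not $r$-reachable must contain a node of the side of size $a$. It therefore omits at most $r-1$ nodes of the other side. Any two such sets intersect. ∎

### C. Rigidity

A placement $x:\mathcal V\to\mathbb R^d$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. An *infinitesimal motion* is a map $z:\mathcal V\to\mathbb R^d$ with
$$(z_u-z_v)\cdot(x_u-x_v)=0\qquad\text{for all }uv\in\mathcal E. \tag{2}$$
It is *trivial* if $z_u=Jx_u+c$ for a fixed skew-symmetric matrix $J$ and a fixed vector $c$.

**Definition 3** ($d$-rigid). A graph is *$d$-rigid* if all its infinitesimal motions at a generic placement in $\mathbb R^d$ are trivial. It is *globally $d$-rigid* if its edge lengths determine each generic placement up to congruence.

The *rank* and *independence* of an edge set refer to its equations in (2), and do not depend on the generic placement. For $n\ge d+1$, the rank is at most $dn-\binom{d+1}2$, with equality exactly for $d$-rigid graphs [11]. We use the following known facts.

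- **(F1)** [12] Adding a node with at least $d$ edges preserves $d$-rigidity. Adding a node with at most $d$ edges preserves independence. So does deleting an edge $uv$ and adding a node joined to $u$, $v$ and $d-1$ other nodes.
- **(F2)** [5] For $d=2$, the rank of a nonempty edge set is the minimum of $\sum_{X\in\mathcal X}(2|X|-3)$ over its *covers*. A cover is a family $\mathcal X$ of node sets, each of size at least two, such that every edge lies within some member.
- **(F3)** [6], [13] A $3$-connected graph that remains $2$-rigid after the deletion of any one edge is globally $2$-rigid.
- **(F4)** [14] A graph with $n\ge d+2$ that remains $d$-rigid after the deletion of any one node is globally $d$-rigid.
- **(F5)** [15] For $a,b\ge d+1$, the graph $K_{a,b}$ is $d$-rigid if and only if $a+b\ge\binom{d+2}2$.
- **(F6)** [16] Let $p_1,\dots,p_n\in\mathbb R^{d+1}$ be generic and let $h_1,\dots,h_n\in\mathbb R$ be arbitrary. For $q\ge1$ distinct linear functionals $\ell_1,\dots,\ell_q$, at most $n+(d+1)(q-1)$ pairs $(u,j)$ satisfy $\ell_j(p_u)=h_u$.

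Fact (F6) is the necessary count in Whiteley's theorem on lifting generic pictures, written in homogeneous coordinates.

### D. Problem Statement

**Problem 1.** Given $n$, find the largest $d$ such that every $\gamma$-robust graph on $n$ nodes is $d$-rigid.

**Problem 2.** Given $d$, find how much robustness guarantees $d$-rigidity and global $d$-rigidity.

**Remark 1.** Two obstructions limit any answer to Problem 2. First, for $d\ge2$ and $n\ge3d-1$, the graph $K_{d,n-d}$ is $d$-robust by Lemma 2. It has only $dn-d^2$ edges, so it is not $d$-rigid. Second, by Lemma 2 and (F5), complete bipartite graphs with $\binom{d+2}2-1$ nodes can have robustness of order $d^2$ without being $d$-rigid. A condition linear in $d$ must therefore exclude some small graphs.

## III. Rigidity of Graphs with Maximum Robustness

We solve Problem 1 separately for odd and even $n$. Both cases use the following observation.

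**Lemma 3.** *A $\gamma$-robust graph that contains a $(\gamma+1)$-clique is $d$-rigid for every $d\le\gamma$.*

*Proof.* Fewer than $\gamma$ nodes lie outside the clique, so the clique is not $\gamma$-reachable. By Lemma 1, its complement is $\gamma$-peelable. Start from the clique, which is $d$-rigid, and add the other nodes in peeling order using (F1). ∎

### A. Case 1: Odd $n$

By [3, Lemma 1], every $\gamma$-robust graph with odd $n$ contains a $(\gamma+1)$-clique. It is therefore $\gamma$-rigid by Lemma 3. This explains (1): the $\gamma$-MERGs with odd $n$ are minimally $\gamma$-rigid.

### B. Case 2: Even $n$

Here such a clique need not exist, so we count independent edges instead.

**Lemma 4.** *If $n=2\gamma\ge4$, every $\gamma$-robust graph on $n$ nodes is $(\gamma-1)$-rigid.*

*Proof.* Let $d=\gamma-1$. A proper subset $T$ with $|T|\ge\gamma+1$ is not $\gamma$-reachable. Its complement is therefore $\gamma$-reachable, so some outside node has $\gamma$ neighbors in $T$. If $|T|\le\gamma$, we enlarge $T$ to size $\gamma+1$ and obtain an outside node adjacent to all but at most one node of $T$. Hence there is an ordering $v_1,\dots,v_n$ in which $v_i$ has at least $\min\{i-2,\gamma\}$ earlier neighbors.

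Call a pair of nodes *implied* if adding it to $\mathcal E$ does not raise the rank. If some $\gamma+1$ nodes are pairwise implied, we add those pairs and apply Lemma 3.

Otherwise, we build an independent subset of $\mathcal E$ along the ordering. For $2\le i\le\gamma+1$, (F1) lets us add $i-2\le d$ edges at $v_i$. For $i\ge\gamma+2$, choose $d+1=\gamma$ earlier neighbors of $v_i$. Some pair of them is not implied, since otherwise they and $v_i$ would be pairwise implied. Adding this pair preserves independence. By (F1), we may then replace it with the $d+1$ edges at $v_i$. In total we obtain
$$\binom\gamma2+\gamma(\gamma-1)=dn-\binom{d+1}2$$
independent edges. ∎

Combining the two cases gives our first main result.

**Theorem 1.** *Let $n\ge5$. The largest $d$ for which every $\gamma$-robust graph on $n$ nodes is $d$-rigid equals $\gamma$ if $n$ is odd, and $\gamma-1$ if $n$ is even.*

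*Proof.* Rigidity in these dimensions was shown above. For tightness, note that $\gamma\ge3$. By [3, Theorem 1], a $\gamma$-MERG with odd $n$ has the edge count (1). This is $\gamma-2$ fewer than $(\gamma+1)$-rigidity requires. With even $n$, it has $\lfloor(3\gamma^2-2\gamma+2)/2\rfloor$ edges, fewer than the $(3\gamma^2-\gamma)/2$ that $\gamma$-rigidity requires. Higher dimensions require at least as many edges. ∎

## IV. Rigidity of Robust Graphs in the Plane

We now solve Problem 2 exactly for $d=2$. By (F2), what we need is a lower bound for covers. We allow a cover to repeat a member.

**Lemma 5.** *Let $\mathcal G$ be $3$-robust, and let $\mathcal X$ be a cover of $\mathcal E$ with at least two members. Then*
$$\sum_{X\in\mathcal X}(2|X|-3)\ge2n-2.$$

The proof is in the Appendix. The lemma gives our second main result.

**Theorem 2.** *Every $3$-robust graph is globally $2$-rigid. For every $n\ge5$, some $2$-robust graph on $n$ nodes is not $2$-rigid.*

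*Proof.* Let $\mathcal G$ be $3$-robust and let $uv\in\mathcal E$. Appending $\{u,v\}$ to any cover of $\mathcal E\setminus\{uv\}$ gives a cover of $\mathcal E$ and raises the sum by one. By Lemma 5 and (F2), the set $\mathcal E\setminus\{uv\}$ has rank $2n-3$. Since $\mathcal G$ is $3$-connected, (F3) applies. The second claim follows from Remark 1 with $K_{2,n-2}$. ∎

A set is *$F$-local* if every node outside it has at most $F$ neighbors in it. By Definition 1, deleting such a set lowers the robustness by at most $F$. This gives the following.

**Corollary 1.** *An $(F+3)$-robust graph remains globally $2$-rigid after the deletion of any proper $F$-local subset. In particular, for $F\ge2$, the normal agents of a $(2F+1)$-robust network under an $F$-local attack induce a globally $2$-rigid graph.*

## V. Bounds on Stress Ranks

In arbitrary dimension we have no rank formula such as (F2), so we work with stresses. Fix $d\ge1$, put $m=2d+1$, and assume $n>m$.

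Choose algebraically independent reals $p_{u,i}$ for $u\in\mathcal V$ and $1\le i\le m$. All linear algebra below is over the field $\mathbb K=\mathbb Q(p_{u,i})$, which carries the formal partial derivatives $\partial_{u,i}$. For $k\le m$, let $P_k$ be the $n\times k$ matrix $(p_{u,i})_{i\le k}$. Let $e_u$ denote the unit vector of node $u$.

**Definition 4** (stress rank). A *$k$-stress* is a symmetric $n\times n$ matrix $\Omega$ such that $\Omega P_k=0$ and $\Omega_{uv}=0$ for all distinct nonadjacent $u,v$. Let $W_k$ be the span of the columns of all $k$-stresses. For $X\subseteq\mathcal V$, let $W_k(X)$ consist of the vectors of $W_k$ supported in $X$. The *stress rank* of $X$ is
$$\rho_k(X)=|X|-\dim W_k(X).$$

Thus $\rho_k(X)$ is the rank of $\{e_u:u\in X\}$ in $\mathbb K^{\mathcal V}/W_k$. The space $W_k^\perp$ is a homogeneous form of the shared stress kernel of Gortler, Healy and Thurston [17].

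Every $k$-stress is a $(k-1)$-stress, so $W_k\subseteq W_{k-1}$. Each vector of $W_k$ is a linear dependency among the rows of $P_k$, and any $k$ of these rows are independent. Therefore
$$\rho_k(X)\ge\min\{|X|,k\}. \tag{3}$$

We first bound the stress ranks along an ordering.

**Lemma 6.** *For every ordering of $\mathcal V$, we have $\sum_v\rho_m(\mathcal N^-[v])\le mn$.*

*Proof.* Counting unknowns and equations shows that the space of $m$-stresses has dimension at least $|\mathcal E|+n-mn$. Let $L_i$ be the space of $m$-stresses supported on the first $i$ nodes. Taking the column of the $i$th node $v_i$ maps $L_i$ into $W_m(\mathcal N^-[v_i])$, with kernel $L_{i-1}$. Hence
$$|\mathcal E|+n-mn\le\sum_v\big(|\mathcal N^-[v]|-\rho_m(\mathcal N^-[v])\big).$$
Since $\sum_v|\mathcal N^-[v]|=|\mathcal E|+n$, the claim follows. ∎

The next lemma compares consecutive dimensions. It was suggested by the behavior of contact loci of secant varieties [18]. Its proof uses the freedom to rescale one row of $P_k$.

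**Lemma 7.** *Let $2\le k\le m$. Suppose that every node of $X$ lies in the support of some vector of $W_k(X)$. Then*
$$\frac{\rho_{k-1}(X)}{k-1}\le\frac{\rho_k(X)}k.$$

*Proof.* For $i\le k$, define $U_i$ in the same way as $W_{k-1}(X)$, but from $P_k$ with column $i$ deleted. Then $U_i\supseteq W_k(X)$, and $\dim U_i=\dim W_{k-1}(X)$ by symmetry. The space $U_i$ has a basis that does not involve the variables of column $i$. It is therefore closed under every $\partial_{u,i}$.

Fix $u\in X$, and put
$$\theta=\sum_{i\le k}p_{u,i}\partial_{u,i},\qquad E=e_ue_u^\top.$$
By the previous paragraph, $\theta$ maps $W_k(X)$ into $U_1+\dots+U_k$.

We claim that $\theta+E$ maps $W_k(X)$ into itself. Let $\Omega$ be a $k$-stress. Since $\theta P_k=EP_k$, applying $\theta$ to $\Omega P_k=0$ gives $(\theta\Omega+\Omega E)P_k=0$. So $\Omega'=\theta\Omega+\Omega E+E\Omega$ is a $k$-stress. For any vector $a$,
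$$(\theta+E)(\Omega a)=\Omega'a+\Omega(\theta a-Ea)\in W_k.$$
The map $\theta+E$ is additive and does not enlarge supports, so the claim follows.

Now take $w\in W_k(X)$ with $w_u\ne0$. Then
$$w_ue_u=(\theta+E)w-\theta w\in U_1+\dots+U_k.$$
As $u$ was arbitrary, the spaces $U_i$ together span $\mathbb K^X$. Taking dimensions modulo $W_k(X)$ gives $\rho_k(X)\le k\big(\rho_k(X)-\rho_{k-1}(X)\big)$, which is the stated inequality. ∎

We now connect stress ranks to motions. Let $p_u\in\mathbb K^{d+1}$ be row $u$ of $P_{d+1}$. Fix vectors $y_u\in\mathbb K^{d+1}$ such that
$$y_u\cdot p_v+y_v\cdot p_u=0 \tag{4}$$
whenever $u=v$ or $uv\in\mathcal E$. For a square matrix $M$ of order $d+1$, define the *cluster*
$$Q_M=\{u:y_u=Mp_u\}.$$

**Lemma 8.** *Suppose that $\rho_m(X)=m+i<|X|$ with $0\le i\le d$. Then some cluster contains all but at most $i$ nodes of $X$.*

*Proof.* Let $X_0$ be the union of the supports of the vectors in the nonzero space $W_m(X)$. Then $|X_0|>m$ and
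$$m+i=|X\setminus X_0|+\rho_m(X_0).$$
By (3), $|X\setminus X_0|\le i$. The integers $\varepsilon_k=\rho_k(X_0)-k$ are nonnegative for $k\le m$, and $\varepsilon_m\le d$.

Since $W_m\subseteq W_k$, Lemma 7 applies to $X_0$ for each $2\le k\le m$. It gives $\varepsilon_{k-1}\le\frac{k-1}k\varepsilon_k$. A positive value thus drops by at least one at each step, so $\varepsilon_{d+1}=\varepsilon_{m-d}=0$. Hence $W_{d+1}(X_0)$ is the space of all linear dependencies among the vectors $p_u$ with $u\in X_0$.

It remains to show that the vectors $y_u$ satisfy these dependencies too, because then $X_0$ lies in a cluster. This is an infinitesimal form of a result of Connelly [13]. Write $P=P_{d+1}$, let $Y$ have rows $y_u$, and let $\Omega$ be a $(d+1)$-stress. Differentiating $\Omega P=0$ gives
$$(\Omega Y)_{u,j}=-\operatorname{tr}\big(Y^\top(\partial_{u,j}\Omega)P\big)=-\frac12\sum_{a,b\in\mathcal V}(\partial_{u,j}\Omega)_{ab}\,(y_a\cdot p_b+y_b\cdot p_a).$$
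Every term vanishes, by (4) or by the zero pattern of $\Omega$. So $\Omega Y=0$, as required. ∎

## VI. Rigidity of Robust Graphs in Arbitrary Dimension

We keep the notation of Section V. Call a node $v$ *free* if $|\mathcal N[v]\setminus Q_M|\ge3d$ for every $M$, and *attached* otherwise. We first show that a free node contributes well over $m$, on average, to the sum in Lemma 6. The idea of bounding a rank along a random ordering is due to Villányi [7].

**Lemma 9.** *Let $v$ be a free node of degree at least $16d$. Under a uniformly random ordering of $\mathcal V$,*
$$\mathbb E\,\rho_m(\mathcal N^-[v])\ge m+\tfrac{29}{96}m.$$

*Proof.* Put $a_j=16d+1-j$ for $1\le j<m$, and $a_{m+i}=3d-i$ for $0\le i\le d$. Any set $Z$ with $\rho_m(Z)=j$, where $1\le j\le m+d$, omits at least $a_j$ nodes of $\mathcal N[v]$. If $|Z|=j$, this follows from the degree bound. If $|Z|>j$, then $j\ge m$ by (3), and it follows from Lemma 8 because $v$ is free.

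Let $\xi=\rho_m(\mathcal N^-[v])\ge1$. Reveal the nodes of $\mathcal N[v]$ in order, and let $R$ consist of $v$ and the nodes revealed so far. Then $\xi\ge j$ exactly when $R$ reaches rank $j$ before $v$ is revealed. At the first such moment, the set $Z=\{u:\rho_m(R\cup\{u\})=j\}$ has rank $j$. So at least $a_j$ unrevealed neighbors of $v$ lie outside $Z$. If one of them precedes $v$, then $\xi\ge j+1$. Thus
$$\Pr(\xi\ge j+1\mid\xi\ge j)\ge\frac{a_j}{a_j+1}.$$
The products telescope, giving
$$\Pr(\xi\ge j)\ge1-\frac{j-1}{16d+1}\qquad(1\le j\le m),$$
$$\Pr(\xi\ge m+i)\ge\frac{14d+1}{16d+1}\cdot\frac{3d+1-i}{3d+1}\qquad(1\le i\le d+1).$$
Summing, and using $6d(d+1)\ge(2d+1)(3d+1)$, we obtain
$$\mathbb E\xi-m\ge\frac{14d+1}{16d+1}\cdot\frac{5d(d+1)}{2(3d+1)}-\frac{dm}{16d+1}\ge\frac78\cdot\frac{5m}{12}-\frac m{16}=\frac{29}{96}m.\qquad∎$$

Write $M^*=-M^\top$. Robustness now forces two clusters to cover the graph.

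**Lemma 10.** *If $\mathcal G$ is $16d$-robust, then $\mathcal V=Q_M\cup Q_{M^*}$ for some $M$.*

*Proof.* Every pair $u\in Q_M$, $v\in Q_{M^*}$ satisfies (4). Adding edges preserves robustness, so we may assume that all such pairs of distinct nodes are adjacent.

If $u\in\mathcal N[v]\cap Q_M$, then (4) reads $(y_v-M^*p_v)\cdot p_u=0$. Any $d+1$ of the vectors $p_u$ form a basis, so
$$|\mathcal N[v]\cap Q_M|\ge d+1\quad\Longrightarrow\quad v\in Q_{M^*}. \tag{5}$$

Suppose that the lemma fails. We construct an ordering that violates Lemma 6.

**First part: counting the free nodes.** For each attached node $v$, fix a matrix $M_v$ with $|\mathcal N[v]\setminus Q_{M_v}|<3d$. Call these matrices *targets*. Since $|\mathcal N[v]|\ge16d+1$, the cluster $Q_{M_v}$ contains at least $13d+2$ nodes of $\mathcal N[v]$. By (5), $v\in Q_{M_v^*}$.

Let $b$ be the number of distinct classes $\{M,M^*\}$ that contain a target, and let $f$ be the number of free nodes. We count the pairs $(u,M)$ such that $u\in Q_M$ and $M$ belongs to one of these classes. The attached nodes supply the $n-f$ pairs $(v,M_v^*)$.

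Consider one class, and put $B=Q_M\cup Q_{M^*}\ne\mathcal V$. By (5), each node outside $B$ has at most $2d$ neighbors in $B$. So $\mathcal V\setminus B$ is not $16d$-reachable, and $B$ is $16d$-peelable by Lemma 1. Each of the first $13d+1$ nodes in the peeling order has at least $3d$ neighbors outside $B$. None of them can have its target in this class. They therefore supply $13d+1$ further pairs.

The classes contain at most $2b$ matrices. Choose a vector $c$ for which their functionals $c^\top M$ are distinct, and apply (F6) with $h_u=c^\top y_u$. This gives $n-f+(13d+1)b\le n+2(d+1)b$, that is,
$$f\ge(11d-1)b. \tag{6}$$

**Second part: choosing the ordering.** In each class, pick a target $M$ and choose $2d$ nodes of $Q_M$ as *primary* nodes. If $M^*$ is also a target, choose $2d$ nodes of $Q_{M^*}$ as *secondary* nodes. Order $\mathcal V$ in four blocks:

1. the primary nodes;
2. the remaining secondary nodes;
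3. the remaining attached nodes;
4. the remaining free nodes, in the order induced by a uniformly random permutation of $\mathcal V$.

We estimate $\rho_m(\mathcal N^-[v])-m$ in each block. Block 1 has at most $2db$ nodes, and each contributes at least $1-m=-2d$.

A node in block 2 is adjacent to the $2d$ primary nodes of its class. A node $v$ in block 3 lies in $Q_{M_v^*}$, so it is adjacent to the $2d$ nodes chosen in $Q_{M_v}$. By (3), these two blocks contribute nonnegatively.

Block 4 has at least $f-4db$ nodes. Moving the other blocks to the front only enlarges their sets $\mathcal N^-[v]$, so the bound of Lemma 9 holds for each of them. Therefore
$$\mathbb E\sum_v\big(\rho_m(\mathcal N^-[v])-m\big)\ge\tfrac{29}{96}(2d+1)(f-4db)-4d^2b.$$
If $b=0$, then $f=n$ and the right side is positive. If $b\ge1$, it is positive by (6), because
$$\tfrac{29}{96}(2d+1)(7d-1)\ge\tfrac{29}{96}\cdot14d^2>4d^2.$$
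So some ordering violates Lemma 6. ∎

We can now prove our third main result.

**Theorem 3.** *Let $d\ge1$ and let $\mathcal G$ be $16d$-robust. Then $\mathcal G$ is $d$-rigid unless both of the following hold:*

1. *$n<\binom{d+2}2$;*
2. *$\mathcal V$ can be split into two parts so that all but at most $d$ nodes have fewer than $d$ neighbors in their own part.*

*Proof.* Write $p_u=\lambda_u(x_u,1)$ with $x_u\in\mathbb K^d$. The placement $x$ is generic. If $\mathcal G$ is not $d$-rigid, then (2) has a nontrivial solution $z$ over $\mathbb K$. Put $y_u=\lambda_u(z_u,-z_u\cdot x_u)$. Then
$$y_u\cdot p_v+y_v\cdot p_u=-\lambda_u\lambda_v\,(z_u-z_v)\cdot(x_u-x_v),$$
so (4) holds. By Lemma 10, $\mathcal V=Q_M\cup Q_{M^*}$ for some $M$.

Let $\Sigma=M+M^\top$. If $\Sigma=0$, then $M=M^*$ is skew-symmetric and $y_u=Mp_u$ for all $u$, which makes $z$ trivial. Hence $\Sigma\ne0$. Split $\mathcal V$ into $Q_M$ and its complement. For equal or adjacent nodes $u,v$ in the same part, (4) gives
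$$p_u^\top\Sigma p_v=0.$$

Taking $u=v$ shows that all the vectors $p_v$ are zeros of one nonzero quadratic form in $d+1$ variables. Such forms have $\binom{d+2}2$ coefficients, and that many generic points impose independent conditions on them. This proves 1).

At most $d$ nodes satisfy $\Sigma p_v=0$. For any other node $v$, the vectors of $v$ and of its neighbors in the same part lie in the hyperplane $(\Sigma p_v)^\perp$. A hyperplane contains at most $d$ of the vectors $p_u$. This proves 2). ∎

**Corollary 2.** *Every $(16d+1)$-robust graph with $n>\binom{d+2}2$ is globally $d$-rigid.*

*Proof.* Deleting any node leaves a $16d$-robust graph with at least $\binom{d+2}2$ nodes. Apply Theorem 3 and (F4). ∎

**Remark 2.** By Remark 1, the robustness in Theorem 3 is optimal up to a constant factor, however large $n$ is. The bound on $n$ is exact for $d\ge93$. In that range, $n=\binom{d+2}2-1$ is at least $48d-1$. So $K_{16d,\,n-16d}$ is $16d$-robust by Lemma 2, and it is not $d$-rigid by (F5).

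## VII. Comparison with Other Conditions

Table I compares our results with what earlier work implies for robust graphs. Its first entry comes from the clique on $\lfloor\gamma/2\rfloor+2$ nodes found in [3, Lemma 3], extended one node at a time by (F1). We omit maximum robustness with odd $n$, since that case follows directly from the structure found in [3].

**Table I.** Rigidity guarantees for robust graphs.

| Quantity | From earlier work | This paper |
|---|---|---|
| Dimension guaranteed by $\gamma$-robustness, even $n\ge6$ | $\lfloor\gamma/2\rfloor+1$ [3] | $\gamma-1$ (tight) |
| Robustness sufficient for global $2$-rigidity | $6$ [6] | $3$ (tight) |
| Robustness sufficient for $d$-rigidity, $n\ge\binom{d+2}2$ | $d(d+1)$ [7] | $16d$ (tight order) |

In the last row, $16d$ is the smaller bound only for $d\ge16$. The bound from [7] needs no assumption on $n$.

## VIII. Conclusion

This paper shows that the robustness used in resilient consensus also gives rigidity guarantees. The guarantees are exact at maximum robustness and in the plane. In dimension $d$, they have the optimal linear order for graphs with at least $\binom{d+2}2$ nodes. The best constant in place of $16$ remains open. So does the least robustness that forces rigidity in $\mathbb R^3$, which lies between $4$ and $12$.

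## IX. Appendix

*Proof of Lemma 5.* Suppose instead that
$$\sum_{X\in\mathcal X}(4|X|-6)\le4n-6. \tag{7}$$
Then no member equals $\mathcal V$. By adding edges, we may assume that every member is a clique.

Call a member a *bar* if it has two nodes, and a *body* otherwise. Give a bar the weight $w(X)=1$ and a body the weight $w(X)=3|X|-6$. For $S\subseteq\mathcal V$, define
$$\delta(S)=3|S|-\sum_{X\cap S\ne\emptyset}w(X).$$

Suppose that $S$ is $3$-peelable. Order $\mathcal V$ with $\mathcal V\setminus S$ first, followed by $S$ in peeling order. For $v\in X$, let $t(v,X)$ be the number of nodes of $X$ before $v$, capped at $3$. Then
$$\sum_{v\in X}t(v,X)=w(X),\qquad\sum_{X\ni v}t(v,X)\ge3\quad(v\in S). \tag{8}$$
In particular, every $3$-peelable set has $\delta(S)\le0$.

**First part: an extremal partition.** Given a partition $(A,B)$ of $\mathcal V$, say that a member *crosses* if it meets both parts. Call the partition *admissible* if:

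- (i) $\mathcal G[A]$ is connected;
- (ii) $\delta(B)\ge1$;
- (iii) either no body crosses, or there is a family $\mathcal K$ of bodies inside $A$, with connected intersection graph, whose union $K$ contains $X\cap A$ for every crossing body $X$.

Let $X_0$ be a largest member. The partition with $A=X_0$ satisfies (i) and (iii). It also satisfies (ii), because $w(X)<\frac34(4|X|-6)$ and (7) show that the other members have total weight less than $3(n-|X_0|)$.

Choose an admissible partition with $A\supseteq X_0$ and $|A|$ as large as possible. Write $\delta=\delta(B)$. By (ii), $B$ is nonempty and is not $3$-peelable. By Lemma 1, $A$ is $3$-peelable.

We claim that $\mathcal G[B]$ is connected. No member meets two of its components, so $\delta$ is additive over them. Hence some component $B'$ has $\delta(B')\ge1$. Move all other components into $A$. This preserves (i), because $\mathcal G$ is connected. It preserves (iii), because every body $X$ meeting $B'$ has $X\setminus B'=X\cap A$. Maximality gives $B'=B$.

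If moving a nonempty set $U\subseteq B$ into $A$ preserves (i) and (iii), then maximality gives $\delta(B\setminus U)\le0$. Equivalently,
$$\delta\le3|U|-\sum_{\emptyset\ne X\cap B\subseteq U}w(X). \tag{9}$$
We apply (9) in three situations.

- **(a)** If a body $X$ crosses, take $U=X\cap B$ and add $X$ to $\mathcal K$. Then $1\le\delta\le6-3|X\cap A|$. So $|X\cap A|=1$ and $\delta\le3$. If a crossing bar also ends in $X\cap B$, then $\delta\le2$.
- **(b)** If a crossing bar ends at a node $v\in B$ that lies in no body, take $U=\{v\}$. Then $\delta\le2$.
- **(c)** If no body crosses and a crossing bar ends in a body $X\subseteq B$, take $U=X$ and $\mathcal K=\{X\}$. Then $\delta\le5$.

By (a), every crossing member has exactly one node in $A$. So every edge of $\mathcal G[A]$ lies in a member inside $A$, and (i) gives
$$\sum_{X\subseteq A}(|X|-1)\ge|A|-1. \tag{10}$$

**Second part: counting.** Let $c$ and $\ell$ be the numbers of crossing bars and crossing bodies. Let $\mu_A$ and $\mu_B$ be the numbers of bodies inside $A$ and inside $B$.

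The incidence graph between $B$ and the members meeting $B$ is connected. Hence its cycle rank is
$$\kappa=\sum_{X\cap B\ne\emptyset}(|X\cap B|-1)-(|B|-1)\ge0.$$
For a member $X$ meeting $B$, the quantity $(4|X|-6)-w(X)-(|X\cap B|-1)$ equals $0$ for a bar inside $B$. It equals $1$ for a body inside $B$ or a crossing bar, and $2$ for a crossing body. Therefore
$$\sum_{X\in\mathcal X}(4|X|-6)=T+4|B|-1-\delta+\kappa+\mu_B, \tag{11}$$
where
$$T=\sum_{X\subseteq A}(4|X|-6)+c+2\ell.$$
We show that the right side of (11) is at least $4n-5$, which contradicts (7).

*Case 1: $\ell=0$.* The inequality $\delta(A)\le0$ and (10) give $T\ge4|A|-1+\mu_A$. So (11) is at least $4n-2-\delta+\mu_A+\mu_B$.

Some bar crosses, because $\mathcal G$ is connected. If its end in $B$ lies in no body, then $\delta\le2$ by (b). Otherwise, $\delta\le5$ by (c), and $\mu_B\ge1$. In that event $X_0$ is also a body, so $\mu_A\ge1$. Either way, (11) is at least $4n-5$.

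*Case 2: $\ell\ge1$.* Apply (8) with $S=A$. Sum its inequalities with coefficient $\frac23$ for $v\in K$ and coefficient $1$ for $v\in A\setminus K$. The total is at least $3|A|-|K|$. The members contribute to it as follows.

- A body $X\in\mathcal K$ contributes $\frac23w(X)=(4|X|-6)-2(|X|-1)$.
- Any other member inside $A$ contributes at most $w(X)\le(4|X|-6)-(|X|-1)$.
- A crossing bar contributes at most $1$.
- A crossing body contributes at most $2$, since its only node in $A$ lies in $K$.

Using (10) and the connectedness of $\mathcal K$, we obtain
$$T\ge3|A|-|K|+\sum_{X\subseteq A}(|X|-1)+\sum_{X\in\mathcal K}(|X|-1)\ge4|A|-2.$$
So (11) is at least $4n-3-\delta+\kappa+\mu_B$. Since $\delta\le3$ by (a), it suffices to show that $\delta\le2$, $\mu_B\ge1$ or $\kappa\ge1$.

Suppose that some bar crosses. If its end in $B$ lies in a body inside $B$, then $\mu_B\ge1$. Otherwise, $\delta\le2$ by (a) or (b).

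Finally, suppose that no bar crosses. Then every member meeting $B$ has two nodes in $B$ that also lie in other members. For a bar, this holds because all degrees are at least $3$. For a body $X\ne\mathcal V$, $3$-connectivity gives three nodes of $X$ with neighbors outside $X$, and at most one of them lies in $A$. Delete from the incidence graph those nodes of $B$ that lie in only one member. What remains is nonempty and has minimum degree at least $2$. It contains a cycle, so $\kappa\ge1$. ∎
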